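# Bounded Approximation Regret for Online Submodular Minimization over Combinatorial Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner repeatedly selects a combinatorial structure on $m$ elements and pays a nondecreasing submodular cost of at most $M$. Given a rounding scheme with factor $\alpha$, Jegelka and Bilmes (2011) bound the average $\alpha$-regret after $T$ rounds by $\alpha M\sqrt{m/T}$. Under the same hypothesis, we obtain $(1-1/\alpha)Mm/T$ with an efficient deterministic algorithm. The total regret therefore does not grow with the horizon. The bound is exactly optimal for deterministic learners and within a factor of four of optimal for randomized ones. It extends to comparators that change over time. For algorithms that approximate the cost function, we improve the bound $O(\alpha Mm/\sqrt T)$ to $M\sqrt{m/T}$, and reach the rate $1/T$ for spanning trees and matchings. With bandit feedback, the total regret can be exponential in $m$.

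## 1. Introduction

Many decisions that are made repeatedly have a combinatorial form: a set of facilities must cover all clients, or a set of links must separate two nodes of a network. The feasible solutions form a fixed family $\mathcal S\subseteq 2^E$ over a ground set $E$. The cost changes from round to round and is seen only after the decision. Knowing the cost $f_t$ of round $t$ in advance, one would solve

$$\min f_t(S)\quad\text{subject to } S\in\mathcal S. \tag{1}$$

We study nondecreasing submodular costs, which model shared resources and discounts. Jegelka & Bilmes (2011) introduced this online problem, with applications that include the following.

**Label costs.** Elements carry labels, such as the operator of a link, and each label that is used is paid for once.

**Bottleneck costs.** A solution pays for its most expensive element, or for the most expensive element at each node, as in power assignment.

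**Risk-averse costs.** A solution pays its mean cost plus a multiple of its standard deviation.

### 1.1. Online setting and regret

In round $t$, the learner selects $S_t\in\mathcal S$, pays $f_t(S_t)$, and may then evaluate $f_t$. The function $f_t$ may depend on the past, but not on the learner's random choices in round $t$. Since Problem (1) is usually hard, performance is measured by the $\alpha$-regret

$$R_\alpha(T)=\frac1T\Big(\sum_{t=1}^T f_t(S_t)-\alpha L^*\Big),\qquad L^*=\min_{S\in\mathcal S}\sum_{t=1}^T f_t(S). \tag{2}$$

We call $TR_\alpha(T)$ the total regret. Let $m=|E|$ and assume $f_t(E)\le M$.

Jegelka & Bilmes (2011) prove two bounds for general submodular costs. Their Theorem 1 assumes that a convex relaxation of (1) can be rounded with factor $\alpha$, and gives $R_\alpha(T)\le\alpha M\sqrt{m/T}$. Their Theorem 2 assumes a tractable $\alpha$-approximation of the cost function, and gives $\mathbb E R_\alpha(T)\le2\sqrt2\,\alpha Mm/\sqrt T$.

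### 1.2. Contributions and Roadmap

Our main result (§2.1) replaces the first bound by

$$R_\alpha(T)\le\Big(1-\frac1\alpha\Big)\frac{Mm}{T}.$$

The hypothesis and the factor $\alpha$ are unchanged. Together with the trivial bound $R_\alpha(T)\le M$, this is at least as good as the earlier result for every $T$. The proof first shows that any rounding scheme forces $\mathcal S$ to be a covering problem whose constraints have at most $\alpha$ elements. It then uses these constraints to keep a bounded account of the costs paid so far.

Lower bounds follow in §2.1.1. They show that the constant $1-1/\alpha$ is optimal for deterministic learners. They also rule out total regret of the form $\mathrm{poly}(m)\,T^{1-\delta}$, $\delta>0$, in the bandit setting, which Jegelka and Bilmes left open.

In §2.2 we remove a factor $\alpha\sqrt m$ from the second bound, and derive a $1/T$ rate for its applications to trees and matchings. Table 1 compares the results.

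*Table 1. Bounds on the expected average $\alpha$-regret for $M=1$. Here $n$ is the number of nodes and $p$ is the maximum frequency in set cover.*

| Problem | $\alpha$ | Jegelka & Bilmes | This paper |
|---|---|---|---|
| set cover | $p$ | $p\sqrt{m/T}$ | $(1-1/p)\,m/T$ |
| vertex cover | $2$ | $2\sqrt{m/T}$ | $m/(2T)$ |
| $(s,t)$-cut, rounding | $n-1$ | $(n-1)\sqrt{m/T}$ | $m/T$ |
| $(s,t)$-cut, approximate cost | $n/2$ | $O(nm/\sqrt T)$ | $O(\sqrt{m\log m/T})$ |
| spanning tree | $n-1$ | $O(nm/\sqrt T)$ | $O(n\log n/T)$ |
| perfect matching | $n/2$ | $O(nm/\sqrt T)$ | $O(n\log n/T)$ |

### 1.3. Related work

Hazan & Kale (2012) treat online submodular minimization without constraints. For linear costs, offline approximation algorithms can be converted into online ones (Kakade et al., 2009; Fujita et al., 2013; Garber, 2017; Hazan et al., 2018). Bampis et al. (2019) study online vertex cover with bottleneck costs, a special case of our setting. The full-information bounds in these works decay as $T^{-1/2}$.

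Two standard routes to a $1/T$ rate fall short of our main theorem. Exponential weights over all of $\mathcal S$ has total $\alpha$-regret $O(M\log|\mathcal S|)$ for $\alpha\ge2$ (Freund & Schapire, 1997), but takes exponential time. Exponentiated gradient on the relaxation, with a constant step size, is efficient but raises the factor to $(1+\delta)\alpha$. This loss cannot in general be recovered by a better offline algorithm. For submodular vertex cover, no constant factor below $2$ is attainable with polynomially many queries (Goel et al., 2009; Iwata & Nagano, 2009).

Our first algorithm uses the weight-reduction step of the local-ratio method (Bar-Yehuda & Even, 1985). Koufogiannakis & Young (2009) extend that method to submodular costs, and to online covering and caching, where the constraints arrive over time. Keeping a bounded credit for each element is familiar from file caching (Young, 2002). For a single covering constraint, our algorithm is follow-the-leader on $N$ experts. Its bound $NL^*+N-1$, and the necessity of the factor $N$ for deterministic learners, appear in Blum & Mansour (2007). Threshold rounding for covering constraints is analyzed by Iwata & Nagano (2009) and Iyer et al. (2014).

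Our second algorithm is a version of Follow-the-perturbed-leader (FPL; Kalai & Vempala, 2005). Its stability proof shifts the noise in a direction that depends on the current leader. This idea is used by Neu & Bartók (2016) for linear costs, and by Wang et al. (2022) under a general condition called approximability. With an exact oracle that accepts signed perturbations, an $O(M\sqrt{m/T})$ bound can be deduced from the theorem of Wang et al. and property (3) below. Section 2.2 adds arbitrary approximations of the cost with no dependence on $\alpha$, a version for nonnegative perturbations, and the $1/T$ rate of Corollary 1.

### 1.4. Preliminaries and notation

We write $\chi_A$ for the characteristic vector of $A\subseteq E$, $\mathbf 1=\chi_E$, and $x(A)=x\cdot\chi_A$. We assume $\mathcal S\neq\emptyset$ and $\emptyset\notin\mathcal S$, and put $k=\max_{S\in\mathcal S}|S|$. A *cost* is a nondecreasing submodular function with $f(\emptyset)=0$. Its Lovász extension is

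$$\tilde f(x)=\int_0^\infty f(\{e:x(e)\ge s\})\,ds .$$

For $S=\{e_1,\dots,e_j\}$, the *greedy vector* of $f$ on $S$ (Edmonds, 1970) has entries $g(e_i)=f(\{e_1,\dots,e_i\})-f(\{e_1,\dots,e_{i-1}\})$ and is zero outside $S$. It satisfies

$$0\le g(e)\le f(\{e\}),\qquad g(E)=g(S)=f(S),\qquad g(A)\le f(A)\ \text{ for all }A\subseteq E. \tag{3}$$

For the last inequality, diminishing marginal costs give $g(A)\le f(A\cap S)$, and monotonicity gives $f(A\cap S)\le f(A)$.

A *transversal* is a set that meets every member of $\mathcal S$. A *constraint* is an inclusion-minimal transversal, and $\Delta$ denotes the largest size of a constraint. A set $Z$ contains no member of $\mathcal S$ exactly when $E\setminus Z$ contains a constraint. For vertex cover the constraints are the edges. For $(s,t)$-cuts they are the simple $(s,t)$-paths.

## 2. Strategies

We consider in turn the two hypotheses of Jegelka & Bilmes (2011): a relaxation that can be rounded, and a tractable approximation of the cost.

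### 2.1. Relaxations

Let $\mathcal K\subseteq[0,1]^E$ be a compact convex set containing $\chi_S$ for all $S\in\mathcal S$. A *rounding scheme with factor $\alpha$* maps each $x\in\mathcal K$ to a possibly random $S\in\mathcal S$ such that $\mathbb Ef(S)\le\alpha\tilde f(x)$ for every cost $f$. The existence of such a scheme has a purely combinatorial consequence.

**Lemma 1.** *Every rounding scheme has factor $\alpha\ge\Delta$. If $\mathcal K$ is the convex hull of $\mathcal S$, then the factor $\Delta$ is attained.*

*Proof.* Let $C$ be a constraint of size $\Delta$. By minimality, for every $e\in C$ there is an $S^e\in\mathcal S$ with $S^e\cap C=\{e\}$. The point $x=\Delta^{-1}\sum_{e\in C}\chi_{S^e}$ lies in $\mathcal K$ and equals $1/\Delta$ on $C$. The cost $f(A)=\min\{1,|A\cap C|\}$ is $1$ on all of $\mathcal S$, whereas $\tilde f(x)=1/\Delta$. Thus $\alpha\ge\Delta$.

Conversely, each $x$ in the convex hull satisfies $x(C)\ge1$ for every constraint $C$. Hence $\{e:x(e)\ge1/\Delta\}$ meets every constraint and contains some $S\in\mathcal S$. The definition of $\tilde f$ gives $\tilde f(x)\ge f(S)/\Delta$. $\square$

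It therefore suffices to work with constraints of size at most $\alpha$. Algorithm 1 keeps a residual $c(e)$ for each element and plays only elements with residual zero. The greedy vector distributes the cost of each round over the residuals of the elements just played. To obtain a feasible set again, the algorithm lowers the residuals uniformly along constraints.

Let $\mu$ be an upper bound on all singleton costs $f_t(\{e\})$. One may always take $\mu=M$.

---

**Algorithm 1** Residual covering

**Input:** $\theta\in[0,1]$. Set $c=\theta\mu\mathbf 1$.

**for** $t=1$ **to** $T$:

1. While $Z=\{e:c(e)=0\}$ contains no member of $\mathcal S$, find a constraint $C\subseteq E\setminus Z$ and set $c\leftarrow c-\big(\min_{e\in C}c(e)\big)\chi_C$.
2. Play any $S_t\in\mathcal S$ with $S_t\subseteq Z$.
3. Compute the greedy vector $g_t$ of $f_t$ on $S_t$, and set $c\leftarrow c+g_t$.

---

**Theorem 1.** *Suppose that $\mathcal S$ has a rounding scheme with factor $\alpha$, or just that $\alpha\ge\Delta$. For every $T$ and every sequence of costs, Algorithm 1 with $\theta=1/\alpha$ satisfies*

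$$R_\alpha(T)\le\Big(1-\frac1\alpha\Big)\frac{\mu m}{T},$$

*and with $\theta=1$ it satisfies $R_\alpha(T)\le(\alpha-1)\mu|S^*|/T$, where $S^*$ is any minimizer in (2).*

*More generally, let $U_1,\dots,U_T\in\mathcal S$, with $P^+=\sum_{t\ge2}|U_t\setminus U_{t-1}|$ insertions and $P^-=\sum_{t\ge2}|U_{t-1}\setminus U_t|$ deletions. For every $\theta\in[0,1]$,*

$$\sum_{t=1}^T\big(f_t(S_t)-\alpha f_t(U_t)\big)\le(1-\theta)\mu\big(m-|U_T|+\alpha P^+\big)+\theta\mu\big((\alpha-1)|U_T|+\alpha P^-\big). \tag{4}$$

*Proof.* The residuals always lie in $[0,\mu]$. Indeed, Step 1 lowers them and keeps them nonnegative. Step 3 changes only residuals that are zero, and by (3) it adds at most $\mu$ to each. Every iteration of Step 1 enlarges $Z$, so the loop ends after at most $m$ iterations.

Let $c_t$ be the residual vector at the start of round $t$, and let $y_t$ be the total vector subtracted in Step 1 of that round. Then

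$$c_{t+1}=c_t-y_t+g_t.$$

Put $b_t=\mathbf 1-\alpha\chi_{U_t}$. Every constraint $C$ meets $U_t$, and $|C|\le\Delta\le\alpha$ by Lemma 1. Thus

$$\chi_C\cdot b_t=|C|-\alpha|C\cap U_t|\le0.$$

Since $y_t$ is a nonnegative combination of such vectors $\chi_C$, we have $y_t\cdot b_t\le0$. With (3), this yields

$$f_t(S_t)-\alpha f_t(U_t)\le g_t(E)-\alpha g_t(U_t)=g_t\cdot b_t\le(c_{t+1}-c_t)\cdot b_t. \tag{5}$$

Let $u_t=c_t-\theta\mu\mathbf 1$. Then $u_1=0$, and every entry of $u_t$ lies in $[-\theta\mu,(1-\theta)\mu]$. Summation by parts gives

$$\sum_{t=1}^T(c_{t+1}-c_t)\cdot b_t=u_{T+1}\cdot b_T+\alpha\sum_{t=2}^Tu_t\cdot(\chi_{U_t}-\chi_{U_{t-1}}).$$

The vector $b_T$ equals $1$ outside $U_T$ and $-(\alpha-1)$ on $U_T$. The first term on the right is therefore at most $(1-\theta)\mu(m-|U_T|)+\theta\mu(\alpha-1)|U_T|$. The second is at most $\alpha\mu\big((1-\theta)P^++\theta P^-\big)$. Together with (5), this proves (4).

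For the constant sequence $U_t=S^*$, the right side of (4) is

$$\mu\big((1-\theta)m+(\theta\alpha-1)|S^*|\big).$$

Substituting $\theta=1/\alpha$ and $\theta=1$ gives the two regret bounds. $\square$

The algorithm never uses $T$. With $\theta=0$ it does not use $\alpha$ or $\mu$ either, and its total regret is still at most $\mu m$.

**Implementation.** Algorithm 1 accesses $\mathcal S$ only through *containment tests*, which ask whether a given set $Z$ contains a member of $\mathcal S$. If it does, deleting elements as long as the answer stays positive produces a member. If it does not, adding elements as long as the answer stays negative produces the complement of a constraint. Hence $O(m^2)$ tests per round suffice.

A test reduces to one linear optimization over $\mathcal K$, because $Z$ contains a member of $\mathcal S$ if and only if $\min_{x\in\mathcal K}x(E\setminus Z)=0$. The forward direction is clear. For the converse, round a minimizer $x$. The guarantee for the cost $f(A)=|A\setminus Z|$ shows that the result lies in $Z$ almost surely. For covers and cuts no linear program is needed, since Step 1 only searches for an uncovered item or an uncut path.

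Step 3 evaluates $f_t$ on $|S_t|$ nested subsets of $S_t$. No information about unplayed elements is required.

#### 2.1.1. Lower bounds

Let $\mathcal P(k,q)$ be the family of sets that contain one element from each of $k$ disjoint blocks of size $q$. Here $m=kq$, and the constraints are the blocks. By Lemma 1, this family has a rounding scheme with factor $q$.

**Theorem 2.**

*(a) Let $\alpha\ge2$ be an integer. On $\mathcal P(k,\alpha)$, every deterministic learner can be forced to have total $\alpha$-regret $M\min\{T,(\alpha-1)k\}$.*

*(b) On every family, and for every $1\le\beta<\Delta$, every deterministic learner can be forced to have $R_\beta(T)\ge M(1-\beta/\Delta)$.*

*(c) On $\mathcal P(k,q)$, and for every $\alpha$, every randomized learner can be forced to have expected total $\alpha$-regret at least $\frac M2\min\{T,k\lfloor\log_2q\rfloor\}$.*

*Proof.* (a) Spend $\alpha-1$ rounds on each block, stopping if the horizon is reached. In each round, put modular cost $M$ on the element of the current block that the learner is about to choose. Use zero costs afterwards. The learner pays $M$ in each charged round. Every block retains an element that was never charged, so $L^*=0$.

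(b) Take $C$ and the sets $S^e$ from the proof of Lemma 1. In round $t$, put modular cost $M$ on one element of $S_t\cap C$. The learner pays $MT$. The cumulative costs of the $\Delta$ sets $S^e$ also add up to $MT$, so $L^*\le MT/\Delta$.

(c) Let $d=\lfloor\log_2q\rfloor$. Label the elements of each block by strings in $\{0,1\}^d$, using every string at least once. Spend one round on each pair of a block and a bit position, stopping if the horizon is reached, and use zero costs afterwards. In such a round, draw a fair bit and let $B$ be the set of elements of the block whose label disagrees with it at that position. Set $f_t(A)=M\min\{1,|A\cap B|\}$. The learner pays $M/2$ in expectation. Every block has an element that agrees with all bits drawn for it, so $L^*=0$. $\square$

In part (a), $(\alpha-1)k=(1-1/\alpha)m$ and $\mu=M$. Thus **both regret bounds of Theorem 1 are attained exactly** once $T\ge(\alpha-1)k$. Part (b) shows that $\Delta$ is a sharp threshold for deterministic learners on every family: below it the total regret is linear in $T$, and at it the total regret is bounded. Part (c) with $q=2$ gives the lower bound $Mm/4$ for every $\alpha\ge2$ and $T\ge m/2$. Randomization therefore gains at most a factor of four in the worst case over families on $m$ elements, for even $m$.

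For small comparators, part (c) leaves a gap between $\log\alpha$ and $\alpha$. The next result shows that the bound $(\alpha-1)M|S^*|$ is optimal up to a logarithmic factor for randomized learners that make polynomially many tests. The proof hides a small feasible set, as is common in query lower bounds (e.g., Goel et al., 2009).

**Proposition 1.** *Let $\alpha$ be even, let $h\ge1$ be an integer, and put $T=\alpha h/2$. Let $Q\ge T$ satisfy $j:=\lceil\log_{3/2}(12Q)\rceil\le\alpha$. Consider a randomized learner that knows $\mathcal S$ only through at most $Q-T$ containment tests. There are a family with $m=2\alpha h$ and $\Delta=\alpha$, a member $S^*$ of size $jh$, and costs vanishing on $S^*$, for which the learner's expected total cost is at least $\alpha M|S^*|/(8j)$.*

*Proof.* Take $h$ blocks of size $2\alpha$, and spend $\alpha/2$ rounds on each. In each round, put modular cost $M$ on a uniformly random element of the current block that has not been charged before. Given all these choices, let $H_i$ be a uniformly random $j$-subset of the $3\alpha/2$ elements of block $i$ that are never charged.

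A set belongs to $\mathcal S$ if its intersection with each block $i$ either equals $H_i$ or has $\alpha+1$ elements. Then $S^*=\bigcup_iH_i$ has cost zero. A maximal set containing no member of $\mathcal S$ contains all blocks but one, and exactly $\alpha$ elements of the remaining block. Hence $\Delta=\alpha$.

Consider a reduced game with the same costs and the same randomness of the learner, in which a test is answered positively exactly when the set has more than $\alpha$ elements in every block. Count each play as one further test. Given the charged elements, the reduced game is independent of the sets $H_i$.

A positive answer in the reduced game is also correct for $\mathcal S$. If the answer is negative, fix a block $i$ in which the tested set has at most $\alpha$ elements. The answer is wrong only if the set contains $H_i$, which has probability at most $(2/3)^j$. So with probability at least $1-Q(2/3)^j\ge11/12$, all answers are correct and the two games coincide.

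Call a round of the reduced game *bad* if the play fails its test or contains the charged element. Suppose that the play passes, and that $l<\alpha/2$ elements of the current block were charged earlier. The play then contains the new element with probability at least $(\alpha+1-l)/(2\alpha-l)\ge1/3$. The expected number of bad rounds is thus at least $T/3$.

When the games coincide, all plays pass and every bad round costs $M$. The expected cost is therefore at least $MT(1/3-1/12)=\alpha Mh/8$. Some fixed choice of the family and the costs attains this value. $\square$

Finally, the values of $f_t$ on subsets of $S_t$ cannot be replaced by the single value $f_t(S_t)$.

**Proposition 2.** *Let $\mathcal S$ have $N$ inclusion-minimal members. If the learner observes only $f_t(S_t)$, then for every $\alpha$ its expected total $\alpha$-regret can be forced to be at least $\frac M2\min\{T,N-1\}$.*

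*Proof.* Draw a minimal member $S^*$ uniformly, and use $f_t(A)=M\min\{1,|A\setminus S^*|\}$ in every round. Then $L^*=0$, and every other member of $\mathcal S$ costs $M$. All observations equal $M$ until $S^*$ is played, so it is played by round $t$ with probability at most $t/N$. Sum $M(1-t/N)$ over $t\le\min\{T,N-1\}$. $\square$

Already for vertex cover on $m/2$ disjoint edges, $N=2^{m/2}$.

### 2.2. Approximations of the cost

The second hypothesis of Jegelka & Bilmes (2011) is that each cost $f_t$ has an approximation $\hat f_t$ with two properties.

**C1** $f_t(S)\le\hat f_t(S)\le\alpha f_t(S)$ for all $S\in\mathcal S$.

**C2** For modular $r$, the function $\sum_{\tau<t}\hat f_\tau+r$ can be minimized exactly over $\mathcal S$ in polynomial time.

The functions $\hat f_t$ need not be submodular. We avoid a dependence on $\alpha$ by proving stability only with respect to the true cost $f_t$.

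---

**Algorithm 2** Approximate leader with exponential perturbations

**Input:** $\eta>0$.

**for** $t=1$ **to** $T$:

1. Draw independent standard exponential variables $\xi(e)$, $e\in E$, and set $r=(\mathbf 1-\xi)/\eta$.
2. Play $S_t=\operatorname{argmin}_{S\in\mathcal S}\sum_{\tau<t}\hat f_\tau(S)+r(S)$.
3. Observe $f_t$ and form $\hat f_t$.

---

Let $\ell_t$ be the expectation of $f_t(S_t)$ over the perturbation of round $t$, and put

$$\hat L=\min_{S\in\mathcal S}\sum_{t=1}^T\hat f_t(S),\qquad W=\min\{m/\mathrm e,\;k\ln(\mathrm em/k)\},\qquad\varepsilon=\eta M.$$

**Theorem 3.** *If $\hat f_t\ge f_t$ on $\mathcal S$ for all $t$, then Algorithm 2 satisfies*

$$\sum_{t=1}^T\ell_t\le\frac{\varepsilon\hat L+MW}{1-\mathrm e^{-\varepsilon}}. \tag{6}$$

*Under (C1) and (C2), the choice $\varepsilon=\sqrt{2W/T}$ gives*

$$\mathbb ER_\alpha(T)\le M\sqrt{2W/T}\le M\sqrt{m/T}.$$

*If (C2) holds only for nonnegative $r$, a different perturbation gives $\mathbb ER_\alpha(T)\le3M\sqrt{k\ln(m+1)/T}$.*

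For any $F:\mathcal S\to\mathbb R$, the minimizer of $F+r$ is almost surely unique. Let $p_F(S)$ be the probability that it equals $S$. The following lemma applies the shift argument of Neu & Bartók (2016) and Wang et al. (2022) to the greedy vector.

**Lemma 2.** *For every $F$, every cost $f$ and every $S\in\mathcal S$, we have $p_{F+f}(S)\ge\mathrm e^{-\eta f(S)}p_F(S)$.*

*Proof.* Let $g$ be the greedy vector of $f$ on $S$. By (3), $f-g$ is nonnegative on $\mathcal S$ and zero at $S$. So if $S$ uniquely minimizes $F+r$, it also uniquely minimizes $F+f+(r-g)$. Replacing $r$ by $r-g$ translates $\xi$ by $\eta g\ge0$. This translation stays within the support and multiplies the density by $\mathrm e^{-\eta g(E)}=\mathrm e^{-\eta f(S)}$. $\square$

*Proof of Theorem 3.* Define $\Psi(F)=\mathbb E\min_{S\in\mathcal S}(F(S)+r(S))$ and $F_t=\sum_{\tau<t}\hat f_\tau$. For fixed $r$, the minimum of $F_t+\lambda f_t+r$ is piecewise linear in $\lambda$, with slope equal to the value of $f_t$ at the minimizer. Monotonicity of $\Psi$ and Lemma 2, applied to $\lambda f_t$, give

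$$\begin{aligned}\Psi(F_{t+1})-\Psi(F_t)&\ge\Psi(F_t+f_t)-\Psi(F_t)=\int_0^1\sum_{S}p_{F_t+\lambda f_t}(S)f_t(S)\,d\lambda\\&\ge\ell_t\int_0^1\mathrm e^{-\lambda\varepsilon}d\lambda=\frac{1-\mathrm e^{-\varepsilon}}{\varepsilon}\,\ell_t.\end{aligned} \tag{7}$$

Since $\mathbb Er=0$, we have $\Psi(F_{T+1})\le\hat L$. For every $a\ge0$,

$$-\eta\Psi(0)=\mathbb E\max_{S\in\mathcal S}\sum_{e\in S}(\xi(e)-1)\le ka+\sum_{e\in E}\mathbb E(\xi(e)-1-a)_+=ka+m\,\mathrm e^{-1-a}.$$

The choices $a=0$ and $a=\ln(m/k)$ show that $-\Psi(0)\le W/\eta$. Summing (7) proves (6).

As $(1-\mathrm e^{-\varepsilon})/\varepsilon\ge1-\varepsilon/2$ and $\ell_t\le M$, summing (7) also gives

$$\sum_t\ell_t\le\hat L+MW/\varepsilon+\varepsilon MT/2.$$

Condition (C1) implies $\hat L\le\alpha L^*$. Substituting $\varepsilon$ and taking expectations proves the first regret bound.

For nonnegative perturbations, take $r=\zeta/\eta$, where the $\zeta(e)$ are independent with density $\mathrm e^s/m$ on $[0,\ln(m+1)]$. Set $\varepsilon=\frac23\sqrt{k\ln(m+1)/T}$. We may assume $\varepsilon\le1$, since otherwise the claimed bound exceeds $M$.

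Let $\Omega$ be the event that $\zeta(e)\ge\varepsilon$ for all $e$. By a union bound, it fails with probability at most $\mathrm e^\varepsilon-1$. On $\Omega$, the translation $\zeta\mapsto\zeta-\lambda\eta g$ from the proof of Lemma 2 stays within the support, and it multiplies the density by at least $\mathrm e^{-\lambda\varepsilon}$. Hence (7) holds with $\mathbb E[f_t(S_t)1_\Omega]$ in place of $\ell_t$, and

$$\Psi(F_{t+1})-\Psi(F_t)\ge\ell_t-M(\mathrm e^\varepsilon-1)-\varepsilon M/2\ge\ell_t-\tfrac94\varepsilon M.$$

Now $\Psi(0)\ge0$ and $\Psi(F_{T+1})\le\hat L+k\ln(m+1)/\eta$. Summing and substituting $\varepsilon$ completes the proof. $\square$

#### 2.2.1. Approximations for Algorithm 2

**Cuts.** Jegelka & Bilmes (2011, §2.2.1 and Lemma 2) construct two upper approximations that satisfy (C2) for nonnegative $r$. On minimal cuts, their average is at most $(n/2)f$. Choose one of the two at random at the start. For a cost sequence fixed in advance, $\mathbb E\hat L\le(n/2)L^*$. The proof of Theorem 3 then gives the entry in Table 1.

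**Trees and matchings.** Suppose that all members of $\mathcal S$ have size $k$. Adding a constant to all weights does not change the minimizer, so the sign of $r$ is immaterial. The approximation $\sum_{e\in S}f(\{e\})$ used by Jegelka and Bilmes has factor $k$. At this factor, the total regret can again be bounded independently of $T$.

**Corollary 1.** *Suppose that all members of $\mathcal S$ have size $k\ge2$. With $m+1$ modular minimizations over $\mathcal S$ per round, one can achieve*

$$\mathbb ER_k(T)\le1.3\,M(k+1)\ln(2\mathrm em/k)/T.$$

*Proof.* For each $A\subseteq E$ with $|A|\le1$, add a new element, called the tag of $A$. A decision is now a pair $(S,A)$ of a member of $\mathcal S$ and one tag, and its true cost is $f_t(S)$. There are $2m+1$ elements, and decisions have size $k+1$. Thus $W\le(k+1)\ln(2\mathrm em/k)$ for the extended family.

We use the standard modular upper bound of Nemhauser et al. (1978):

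$$\hat f_t(S,A)=f_t(A)+\sum_{e\in S}\big(f_t(A\cup\{e\})-f_t(A)\big)\ge f_t(S\cup A)\ge f_t(S).$$

Step 2 of Algorithm 2 takes one modular minimization for each tag.

Let $S^*$ attain $L^*$. We have $\hat f_t(S^*,\emptyset)=\sum_{a\in S^*}f_t(\{a\})$. For $a\in S^*$, monotonicity gives

$$\hat f_t(S^*,\{a\})\le(k-1)f_t(S^*)-(k-2)f_t(\{a\}).$$

Consequently,

$$\frac{k-2}{2k-2}\,\hat f_t(S^*,\emptyset)+\frac1{2k-2}\sum_{a\in S^*}\hat f_t(S^*,\{a\})\le\frac k2f_t(S^*).$$

The coefficients on the left are nonnegative, sum to one, and do not depend on $t$. Summing over $t$ shows that $\hat L\le kL^*/2$. Apply (6) with $\varepsilon=3/2$, for which $\varepsilon/(1-\mathrm e^{-\varepsilon})<2$ and $1/(1-\mathrm e^{-\varepsilon})<1.3$. $\square$

By Theorem 2(c), this bound is optimal up to a constant on the families $\mathcal P(k,q)$ with $q\ge2$, once $T\ge k\log_2q$.

## 3. Discussion and Open Questions

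Whenever the Lovász relaxation can be rounded with factor $\alpha\ge2$, bounded total $\alpha$-regret is attainable efficiently, and its worst-case order is $Mm$. For deterministic learners, with $\alpha$ an integer dividing $m$, the exact value is $(1-1/\alpha)Mm$. Algorithm 1 uses submodularity only through (3). For $\alpha\ge\Delta$, its guarantees therefore also hold for maxima of nonnegative modular functions, provided that a maximizing function at $S_t$ can be computed.

Lemma 1 relies on the rounding guarantee holding for all nondecreasing submodular costs. Restricted classes, such as label costs with fixed labels, can admit factors smaller than $\Delta$, and Theorem 1 does not cover those factors.

Two quantitative questions remain. One is the optimal constant for randomized learners, which our bounds place between $1/4$ and $1-1/\alpha$. The other is whether $O(M\sqrt{m/T})$ is attainable in Theorem 3 when only nonnegative perturbations are allowed.
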